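# Optimal Sub-Gaussianity with Outlier Robustness over ℝ: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, McKelvie, Song and Valiant (2025) showed that the mean estimator of Lee & Valiant (2022) keeps its optimal leading constant $\sqrt2$ when some of its input is adversarially corrupted. Their proof builds on the delicate analysis of the estimator for clean data. We give a short, self-contained proof that covers clean and corrupted data together.

Let $L=\log\frac1\delta$, with $\delta$ and $L/n$ sufficiently small. Take $n$ i.i.d. samples with finite variance $\sigma^2$, and let an adversary replace a fraction $\eta\le L/(9n)$ of them. We show that the estimator, started from a robust sub-Gaussian initial estimate such as median-of-means, has error at most
$$\sigma\left((\sqrt2+o(1))\sqrt{L/n}+23\sqrt\eta\right)$$
with probability at least $1-\delta$. The earlier theorem has $222$ in place of $23$ and assumes $\eta\le L/(24n)$. Our proof rests on one pointwise inequality, obtained by factoring a polynomial, and on Markov's inequality with a union bound.

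## 1. Introduction

How accurately can the mean of a distribution be estimated from $n$ samples, with failure probability $\delta$, if we know only that its variance is finite? Catoni (2012) matched the accuracy available for Gaussian data, including the leading constant, when the variance is known. Lee & Valiant (2022) did so without knowing the variance, using Estimator 1 below. Throughout, $L=\log\frac1\delta$.

**Fact 1.1** (Lee & Valiant, 2022). *On $n$ i.i.d. samples with mean $\mu$ and variance $\sigma^2$, Estimator 1 satisfies $|\hat\mu-\mu|\le(\sqrt2+o(1))\,\sigma\sqrt{L/n}$ with probability at least $1-\delta$. The $o(1)$ term vanishes as $(\delta,L/n)\to(0,0)$, uniformly over distributions.*

> **Estimator 1** (Lee and Valiant)
>
> Inputs: real numbers $\tilde x_1,\dots,\tilde x_n$ and a confidence parameter $\delta$.
>
> 1. Compute an initial estimate $\kappa$, for example by median-of-means with $\lceil L\rceil$ groups.
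> 2. Find $\alpha>0$ such that the weights $u_i=\min(\alpha(\tilde x_i-\kappa)^2,1)$ sum to $L/3$.
> 3. Return $\hat\mu=\kappa+\frac1n\sum_i(1-u_i)(\tilde x_i-\kappa)$.

Step 2 has no solution only when fewer than $L/3$ inputs differ from $\kappa$. In that case the estimator returns $\kappa$, which is the limit of Step 3 as $\alpha\to\infty$.

The main theorem of Lee, McKelvie, Song & Valiant (2025) says that corrupting a fraction $\eta\le L/(24n)$ of the samples adds at most $222\,\sigma\sqrt\eta$ to the bound of Fact 1.1. Their proof has three layers:

- It invokes the analysis behind Fact 1.1, with a reduced failure probability.
- It compares the values of $\alpha$ on clean and corrupted data, using empirical quantiles and truncated second moments.
- It accounts for the error in $\kappa$ through a Lipschitz property of the estimator.

This suggests the following question.

*Can the optimal constant and the robustness of Estimator 1 be derived together from one elementary argument?*

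We give such an argument, for finite variance and sufficiently small $\delta$ and $L/n$.

**(A)** It proves the robustness theorem of Lee et al., and their variant with a relaxed failure probability, with smaller constants and for all $\eta\le L/(9n)$.

**(B)** It uses no result from either paper. In particular, Fact 1.1 is not assumed: it is the case $\eta=0$.

Lee et al. also prove separate theorems on infinite variance, neighborhood optimality and asymptotic normality. We do not treat those here.

## 2. Results at a Glance

**Definition 2.1** (Strong contamination). Let $x_1,\dots,x_n$ be i.i.d. samples from $D$. An adversary who sees all of them replaces at most $\lceil\eta n\rceil$ by arbitrary values. We call the resulting $\tilde x_1,\dots,\tilde x_n$ *$\eta$-corrupted samples* from $D$.

The only property of Step 1 that we need is that, for a constant $A\ge1$,
$$|\kappa-\mu|\le A\sigma\sqrt{L/n}\tag{1}$$
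with high probability. The estimate $\kappa$ may depend on the samples in any way.

**Theorem 2.2.** *For each $A\ge1$ there are constants $\gamma,C>0$ with the following property. Suppose that $\delta\le\gamma$, $L/n\le\gamma$ and $0\le\eta\le L/(9n)$. Run Estimator 1 on $n$ $\eta$-corrupted samples from a distribution with mean $\mu$ and variance $\sigma^2$, and suppose that (1) holds with probability at least $1-\delta/2$. Then, with probability at least $1-\delta$,*
$$|\hat\mu-\mu|\le\sigma\left((\sqrt2+\varepsilon)\sqrt{\frac Ln}+23\sqrt\eta\right),\qquad\text{where }\ \varepsilon=C\left(\frac{\log L}{L}+\frac Ln\right).\tag{2}$$

Appendix B shows that median-of-means meets the assumption on $\kappa$ with $A=100$. For that choice, $\gamma$ and $C$ are universal. So does any initial estimator permitted by Lee et al., with its own constant $A$, since they require the same order of accuracy with failure probability $\delta/22$. Theorem 2.2 therefore implies their Theorem 2.2.

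The same argument gives their Theorem 2.3, with $28$ in place of $135+o(1)$.

**Theorem 2.3.** *In the setting of Theorem 2.2, define $\delta'\ge\delta$ by $\log\frac1{\delta'}=L-9\eta n$, and assume only that (1) holds with probability at least $1-\delta'/2$. Then, with probability at least $1-\delta'$, Estimator 1 on input $\delta$ satisfies*
$$|\hat\mu-\mu|\le\sigma\left((\sqrt2+\varepsilon)\sqrt{\frac{\log\frac1{\delta'}}{n}}+28\sqrt\eta\right).$$

In both theorems the estimator knows neither $\eta$ nor $\sigma$. We have not tried to optimize any constant other than $\sqrt2$.

## 3. Related Work

**Mean estimation in one dimension.** Median-of-means (Nemirovsky & Yudin, 1983; Jerrum et al., 1986; Alon et al., 1999) is sub-Gaussian with a suboptimal constant. Catoni (2012) obtained the optimal constant by bounding an influence function by $\log(1+t+t^2/2)$, whose exponential moment involves only the mean and variance. Van Parys & Zwart (2026) derive bounds of this shape by convex duality when a moment bound is known.

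Our closest predecessor is Lee & Valiant (2022), from whom we take two ideas. One is to bound a linear combination of the summands in Steps 2 and 3 by the logarithm of a quadratic. The other is to take a union bound over a grid of scales. Their pointwise bound is a delicate four-variable inequality for a bounded range of scales. It is supplemented by a Lipschitz estimate between grid points and by separate arguments for large and small scales.

Our contribution is a choice of linear combination that works at every scale and reduces the pointwise bound to a factorization. The reduction uses the elementary exponential bound behind Bernstein's inequality (see Boucheron et al., 2013).

Rubtsov (2026) obtains the constant $\sqrt2$, and explicit finite-sample constants, for a different estimator on clean data. That proof also uses products of quadratics on ranges of scales, with inequalities verified by interval arithmetic. Agrawal et al. (2021) control products of this kind uniformly over their coefficients, at an additive cost of order $\log n$ in the exponent. We need a cost of $o(L)$, which a grid provides.

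**Robust mean estimation.** The trimmed mean attains the optimal order of error under strong contamination (Lugosi & Mendelson, 2021). For Estimator 1, the only earlier proof of robustness that we know is that of Lee et al. (2025). Like them, we charge each corrupted sample an amount of order $\alpha^{-1/2}$. However, we never run the estimator on the clean samples, so there is only one value of $\alpha$ to analyze.

## 4. Outlier Robustness

This section states the two lemmas behind Theorem 2.2 and explains how they fit together. Complete proofs are in Appendix A.

Steps 2 and 3 commute with translating and rescaling the inputs and $\kappa$. When $\sigma>0$, we may therefore choose units in which
$$\mu=0,\qquad \sigma^2=2L/n.\tag{3}$$
In these units, (1) implies $|\kappa|\le 2AL/n$, and the target for clean data is $n|\hat\mu|\le(2+o(1))L$.

**Definition 4.1.** For $p\ge2/3$ and $t\in\mathbb R$, let
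$$\phi_p(t)=p\log\left(1+\frac{t+t^2/2}{p}\right).$$

Catoni's function is $\phi_1$. Since $t+t^2/2\ge-1/2$, the argument of the logarithm is at least $1/4$. Concavity of the logarithm shows that $\phi_p(t)$ is nondecreasing in $p$. Using this and the AM–GM inequality, respectively, we get
$$\phi_p(t)\ge\tfrac23\log\tfrac14>-1,\qquad |\phi_p'(t)|=\frac{2p|1+t|}{2p-1+(1+t)^2}\le\frac{p}{\sqrt{2p-1}}\le2p.\tag{4}$$

Estimator 1 discards a fraction $u$ of each centered sample $t$. For the analysis, we instead move that fraction to a common point $R-3$, which depends on the radius $r=\alpha^{-1/2}$.

**Lemma 4.2** (Pointwise bound). *Let $r>0$, and put $R=\sqrt{3+\max(r^2,1)}$ and $p=R/3$. For $t\in\mathbb R$, define*
$$g(t)=(1-u)\,t+u\,(R-3),\qquad\text{where } u=\min(t^2/r^2,1).$$
*Then $g(t)<R$ and $g(t)\le\phi_p(t)$.*

The second lemma involves only the clean samples. It is uniform in $p$ and in a center $c$, so both may be chosen after the corruption.

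**Lemma 4.3** (Concentration). *Let $L\ge2$ and $A\ge1$, and let $x_1,\dots,x_n$ be i.i.d. with mean $0$ and variance $2L/n$. There is a number $\Delta=O_A(\log L+L^2/n)$, independent of the distribution, such that with probability at least $1-\delta/2$,*
$$\pm nc+\sum_i\phi_p\big(\pm(x_i-c)\big)\le(1+p)L+\Delta\tag{5}$$
*simultaneously for both signs, all $p\in[2/3,32]$ and all $|c|\le2AL/n$.*

The total moved weight is $L/3$, so moving it shifts the sum by exactly $(R-3)L/3=(p-1)L$. On clean data, the two lemmas with $c=\kappa$ thus give
$$n\hat\mu+(p-1)L\le(1+p)L+\Delta .$$
The data-dependent parameter $p$ cancels, leaving $n\hat\mu\le2L+\Delta$. Each corrupted sample adds at most $R+1$ to this bound. Finally, adding the two signs of (5) shows that $R$ is bounded by a constant.

## A. Remaining Proofs of Section 4

### A.1. Bounding a Single Term

*Proof of Lemma 4.2.* Write $g=g(t)$. If $|t|\le r$, then $g$ is a convex combination of $t$ and $R-3$, both less than $R$. Otherwise $g=R-3$. In both cases $g<R$.

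We use Bernstein's bound
$$e^s\le1+s+\frac{s^2}{2(1-s/3)}\qquad(s<3).$$
It holds because $f(s)=1+\frac{2s}3+\frac{s^2}6-(1-\frac s3)e^s$ satisfies $f(0)=f'(0)=0$ and $3f''(s)=1-(1-s)e^s\ge0$, so that $f\ge0$. Taking $s=g/p=3g/R$ gives
$$e^{g/p}\le1+\frac1p\left(g+\frac{3g^2}{2(R-g)}\right).$$
It suffices to show that the last parenthesis is at most $t+t^2/2$, or equivalently that
$$Q:=(R-g)(t^2+2t-2g)-3g^2\ge0 .$$

**Case $|t|\ge r$.** Here $g=R-3$, so $Q=3\left[(t+1)^2-(R-2)^2\right]$. If $r<1$, then $R=2$ and $Q\ge0$. If $r\ge1$, then $R^2=r^2+3\le(r+1)^2$. Hence $|t+1|\ge r-1\ge R-2\ge0$, and again $Q\ge0$.

**Case $|t|<r$.** Put $d=R-3-t$, so that $g=t+ud$ and $R-g=3+(1-u)d$. Then
$$
\begin{aligned}
Q&=\big(3+(1-u)d\big)(t^2-2ud)-3(t+ud)^2\\
&=d\left[(1-u)t^2-6u(1+t)-u(2+u)d\right]\\
&=ud\left[r^2+3-(t+3)^2-(2+u)d\right]\\
&=ud^2\,(R+t+1-u)+ud\,(r^2+3-R^2).
\end{aligned}
$$
The third line uses $(1-u)t^2=u(r^2-t^2)$, and the fourth uses $R^2-(t+3)^2=d(R+t+3)$.

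The first term in the last line is nonnegative, since $R>|t|$ and $u\le1$. The second term vanishes if $r\ge1$. If $r<1$, then $R=2$, and both $d=-1-t$ and $r^2+3-R^2=r^2-1$ are negative, so the second term is nonnegative. ∎

### A.2. Bounding the Sum over the Clean Samples

*Proof of Lemma 4.3.* We prove the claim for the plus sign with failure probability $\delta/4$. Applying it to the samples $-x_i$ at center $-c$ gives the claim for the minus sign.

Let $F(p,c)=nc+\sum_i\phi_p(x_i-c)$. For fixed $p$ and $c$, independence gives
$$\mathbb E\,e^{F(p,c)/p}=e^{nc/p}\left(1+\frac{L/n-c+c^2/2}{p}\right)^n\le\exp\left(\frac{L+nc^2/2}{p}\right).$$

Place a grid on $[2/3,32]\times[-2AL/n,\,2AL/n]$, including the endpoints, with spacing at most $1/L$ in $p$ and at most $1/n$ in $c$. It needs only $N=O(AL^2)$ points. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every grid point satisfies
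$$F(p,c)\le L+nc^2/2+p\,\big(L+\log(4N)\big).$$

For an arbitrary pair $(p,c)$ in the rectangle, round both coordinates up to the grid. The function $F$ is nondecreasing in $p$ and, by (4), $65n$-Lipschitz in $c$. So rounding lowers $F$ by at most $65$, and it raises $pL$ by at most $1$. This proves (5) with
$$\Delta=66+2A^2L^2/n+32\log(4N).\qquad∎$$

### A.3. Proof of Theorem 2.2

Choose $\gamma$ small enough that $L\ge500$ and $\Delta\le L/20$. Let $m\le\eta n+1\le L/9+1$ be the number of corrupted samples.

If $\sigma=0$, then (1) gives $\kappa=\mu$. At most $m<L/3$ inputs differ from $\kappa$, so $\hat\mu=\mu$.

Now let $\sigma>0$ and use the units (3). With probability at least $1-\delta$, both (1) and (5) hold. We show that together they imply (2) deterministically. Write $t_i=x_i-\kappa$, $\tilde t_i=\tilde x_i-\kappa$ and $r=\alpha^{-1/2}$, and let $R$, $p$ and $g$ be as in Lemma 4.2. We assume that Step 2 has a solution, and treat the other case at the end.

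**The radius is bounded.** For every $t$,
$$\phi_2(t)+\phi_2(-t)=2\log\left(1+\frac{t^2}4+\frac{t^4}{16}\right)\ge4\log\left(1+\frac{t^2}8\right).$$
Adding the two signs of (5), with parameter $2$ and center $\kappa$, therefore gives
$$4\sum_i\log(1+t_i^2/8)\le6L+2\Delta .$$
All terms of this sum are nonnegative. An uncorrupted index has $t_i^2\ge u_ir^2$, so by concavity its term is at least $u_i\log(1+r^2/8)$. The weights of the uncorrupted indices sum to at least $L/3-m\ge2L/9-1$. Hence
$$\log(1+r^2/8)\le\frac{6L+2\Delta}{4(2L/9-1)}<7 .$$
It follows that $R^2<3+8e^7<94^2$. Thus $R<94$ and $p\in[2/3,32]$.

**The error is bounded.** By Steps 2 and 3,
$$n\hat\mu+(p-1)L=n\kappa+\sum_i(1-u_i)\tilde t_i+(R-3)\sum_iu_i=n\kappa+\sum_ig(\tilde t_i).\tag{6}$$
For an uncorrupted index, Lemma 4.2 gives $g(\tilde t_i)\le\phi_p(t_i)$. For a corrupted index, Lemma 4.2 and (4) give $g(\tilde t_i)<94<\phi_p(t_i)+95$. So by (5),
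$$n\hat\mu+(p-1)L\le n\kappa+\sum_i\phi_p(t_i)+95m\le(1+p)L+\Delta+95m .$$
Negating all samples and $\kappa$ leaves the weights unchanged, so the minus sign of (5) gives the same bound for $-\hat\mu$. Therefore
$$n|\hat\mu|\le2L+\Delta+95m .$$

To return to the original units, multiply $|\hat\mu|$ by $\sigma\sqrt{n/(2L)}$. Using $m\le\eta n+1$, we obtain
$$|\hat\mu-\mu|\le\sigma\left[\left(\sqrt2+\frac{\Delta+95}{\sqrt2\,L}\right)\sqrt{\frac Ln}+\frac{95}{\sqrt2}\,\eta\sqrt{\frac nL}\right].$$
The fraction $(\Delta+95)/(\sqrt2L)$ is $O_A\big(\frac{\log L}L+\frac Ln\big)$. The assumption $\eta\le L/(9n)$ gives $\eta\sqrt{n/L}\le\sqrt\eta/3$, and $95/(3\sqrt2)<23$. This proves (2).

**When Step 2 has no solution.** Take $\alpha\ge1$ so large that $u_i=1$ whenever $\tilde t_i\ne0$. Then Step 3 returns $\kappa$, as required, and $R=2$, so the radius needs no bounding. Since $\sum_iu_i<L/3$ and $R-3<0$, the first equality in (6) becomes "$\le$". This is the only direction we used. ∎

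### A.4. Proof of Theorem 2.3

Decrease $\gamma$ if necessary so that $\varepsilon\le1/4$. The events (1) and (5) hold together with probability at least $1-\delta'/2-\delta/2\ge1-\delta'$, and Appendix A.3 shows that they imply (2). Substitute
$$\sqrt{\frac Ln}=\sqrt{\frac{\log\frac1{\delta'}}n+9\eta}\le\sqrt{\frac{\log\frac1{\delta'}}n}+3\sqrt\eta$$
into (2). The resulting coefficient of $\sigma\sqrt\eta$ is $23+3(\sqrt2+\varepsilon)<28$. ∎

## B. Robustness of Median-of-Means

The following is folklore. We include the usual argument so that the proof is complete.

**Fact B.1.** *Suppose that $L\ge18$, $n\ge4L$ and $\eta\le L/(9n)$. Take $n$ $\eta$-corrupted samples from a distribution with mean $\mu$ and variance $\sigma^2$. Split them, independently of the data, into $b=\lceil L\rceil$ groups whose sizes differ by at most one, and let $\kappa$ be a median of the group means. Then (1) holds with $A=100$ with probability at least $1-\delta/2$.*

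*Proof.* Call a group *bad* if its mean before corruption is farther than $100\sigma\sqrt{L/n}$ from $\mu$. Each group has at least $n/(2L)$ samples, so by Chebyshev's inequality it is bad with probability at most $1/5000$. These events are independent across groups.

If (1) fails, then at least $b/2$ of the group means are that far from $\mu$ after corruption. The adversary touches at most $L/9+1\le b/6$ groups, so at least $b/3$ groups are bad. A union bound over sets of groups shows that this has probability at most
$$2^b\cdot5000^{-b/3}\le e^{-2b}\le\delta^2\le\delta/2.\qquad∎$$
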